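# The Limits of Sparse Inequalities for Production Ramping

Claude

*Autonomous unpublished manuscript*

## Abstract

The ramping inequalities of Damcı-Kurt, Küçükyavuz, Rajan and Atamtürk contain at most two production variables. We determine how much can be gained by allowing $k$ of them. The generator has minimum level $\ell$, ramping limit $\delta$ in both directions, start-up and shut-down limit $\bar u$, and no minimum up or down time. The gap of a relaxation is the factor by which it can overstate production above the minimum level.

For every $k\ge2$, the system of all valid inequalities with at most $k$ production variables has gap $\Theta\big(1+\sqrt{(\bar u-\ell)/(k\delta)}\big)$ in the worst case over horizons and capacities. If $\bar u\le\ell+\delta$, this worst case does not depend on $k$. It equals $1/(1-\sin\omega)=3.0638\ldots$, where $\omega=\cos\omega$. The lower bounds persist when the complete ramp-up and ramp-down hulls are added. Quadratically many of the original inequalities attain the best order for any fixed $k$ when $\bar u\ge\ell+\delta$, and the best constant when $\bar u=\ell+\delta$.

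**Keywords:** ramping, unit commitment, sparse inequalities, convex hull, worst-case strength

## 1 Introduction

We ask how closely inequalities with few production variables can approximate the convex hull of the schedules of a generator.

There are $n$ periods, and $[i,j]$ denotes the integers from $i$ to $j$. An operating generator produces between $\ell$ and $u$. Its production changes by at most $\delta$ between consecutive operating periods. It is at most $\bar u$ just after a start-up and just before a shut-down. We assume $\ell\le\bar u\le u$ and $0<\delta\le u-\ell$.

Let $p_t$ be the production and $x_t,s_t,z_t$ the on, start-up and shut-down variables. We always substitute $z_t=s_t+x_{t-1}-x_t$. We measure production above the minimum in ramping steps:
$$q_t=\frac{p_t-\ell x_t}{\delta},\qquad K=\frac{u-\ell}{\delta},\qquad a=\frac{\bar u-\ell}{\delta}.$$
The set $\mathcal R$ of schedules consists of all $(q,x,s)$ with $x,s$ binary and
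$$0\le q_t\le Kx_t,\qquad (x_t-x_{t-1})^+\le s_t\le\min\{x_t,1-x_{t-1}\},\tag{1a}$$
$$q_t-q_{t-1}\le as_t+x_t-s_t,\tag{1b}$$
$$q_{t-1}-q_t\le az_t+x_t-s_t.\tag{1c}$$
Dropping (1c) gives the ramp-up set $\mathcal U$, and dropping (1b) gives the ramp-down set $\mathcal D$. A *run* is a maximal stretch of operating periods.

For fractional $(x,s)$, define the convex set
$$F(x,s)=\{q:(q,x,s')\in\operatorname{conv}(\mathcal R)\text{ for some }s'\le s\}.$$
The *gap* $\Gamma(\mathcal Q)$ of a relaxation $\mathcal Q$ is the least $\gamma$ such that $q\in\gamma F(x,s)$ for all $(q,x,s)\in\mathcal Q$. Equivalently, every valid inequality $\alpha q\le\beta_0+\beta x+\eta s$ with $\eta\ge0$ holds on $\mathcal Q$ after its right-hand side is multiplied by $\gamma$. The condition $\eta\ge0$ corresponds to nonnegative start-up costs. This adapts the measure of strength of Goemans (1995).

Let $\mathcal S_k$ be defined by all inequalities valid for $\mathcal R$ that have at most $k$ nonzero production coefficients. The coefficients of $x$ and $s$ are unrestricted. By projection, $(q,x,s)\in\mathcal S_k$ if and only if for each set $T$ of at most $k$ periods some $(q',x,s)\in\operatorname{conv}(\mathcal R)$ has $q'=q$ on $T$. Put
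$$\mathcal S_k^+=\mathcal S_k\cap\operatorname{conv}(\mathcal U)\cap\operatorname{conv}(\mathcal D).$$

For $a\ge1$, let $\mathcal P$ be defined by (1a) and the $O(n^2)$ inequalities
$$q_t-q_j\le(a+|t-j|-1)x_t,\qquad j\ne t,\tag{2a}$$
$$q_t-q_j\le|t-j|x_t+a\,d(j,t),\qquad |t-j|\le a.\tag{2b}$$
Here $d(j,t)=\sum_{i=j+1}^ts_i$ for $j\le t$, and $d(j,t)=\sum_{i=t+1}^jz_i$ for $j>t$. Given (1a), inequalities (2a) follow from the type-II inequalities of Damcı-Kurt et al. (2016) with a singleton index set. Inequalities (2b) follow from their type-I inequalities. In particular, $\mathcal S_2\subseteq\mathcal P$.

Let $\omega=0.7390\ldots$ solve $\cos\omega=\omega$, and let $\gamma^*=1/(1-\sin\omega)=3.0638\ldots$.

**Theorem 1.**

1. *For each $\gamma<\gamma^*$ there is an $h$ such that $\Gamma(\mathcal S_k^+)\ge\gamma$ whenever $k\ge2$ and $\min\{n,K\}\ge(1+a)k^h$.*
2. *For all $n$ and $K$, we have $\Gamma(\mathcal S_2)\le\gamma^*$ if $a\le1$, and $\Gamma(\mathcal P)\le\gamma^*$ if $a=1$.*

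**Theorem 2.** *Let $a\ge1$ and $k\ge2$.*

1. *If $n\ge2\sqrt{ak}+1$, then $\Gamma(\mathcal S_k^+)\ge(\sqrt{a/k}-3)/8$.*
2. *For all $n$ and $K$, we have $\Gamma(\mathcal P)\le56\sqrt a$ and $\Gamma(\mathcal S_k)\le C_0(1+\sqrt{a/k})$, where $C_0$ is an absolute constant.*

**Corollary 1.** *For $k\ge2$ and $a\ge0$, the supremum of $\Gamma(\mathcal S_k)$ over $n$ and $K$ is $\Theta(1+\sqrt{a/k})$. It equals $\gamma^*$ if $a\le1$. The same holds for $\mathcal S_k^+$.*

### 1.1 Motivation

Damcı-Kurt et al. (2016) study $\mathcal U$ and $\mathcal D$ separately. They describe the two-period hulls and give multi-period facets with one or two production variables. Their Example 1 shows that other facets exist.

Later work enlarges these families. Pan and Guan (2016) treat both ramping directions together and derive inequalities with up to three production variables. Pan and Guan (2017) state descriptions of the one-sided hulls for $\ell<\bar u<\ell+\delta$. Tian et al. (2026) develop inequalities without start-up variables, and Elgersma et al. (2026) compare formulations based on two-period hulls. Exact extended formulations of polynomial size are also known (Pan et al., 2016; Knueven et al., 2018). These papers establish facets, hull descriptions and computational gains. We know of no published result that determines the worst-case gap of such cut families.

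Our lower bounds apply to every family with at most $k$ production variables, whether or not it has been discovered. They also apply to the intersection of the hulls of all $k$-period windows. Dey et al. (2014, 2015) study sparse closures of general polytopes in Euclidean distance. Our measure is multiplicative, and only the production variables count toward sparsity.

Section 2 proves Theorem 1, and Section 3 proves Theorem 2. The two calculations that produce $\gamma^*$ are in the appendices.

## 2 A Constant That Sparse Inequalities Cannot Improve

### 2.1 Layered Schedules

Take points $\tau_0<\dots<\tau_m$ on a line, weights $w_i\ge0$ and a cap $K$. For $\theta\ge0$, let $\Lambda_\theta$ consist of the 1-Lipschitz functions $f$ on these points with $0\le f\le K$ and $f_i=0$ whenever $w_i\le\theta$. Define
$$\Lambda(w)=\int_0^\infty\Lambda_\theta\,d\theta,$$
which is a finite Minkowski sum.

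When the points are the periods and $w=x$, layer $\theta$ belongs to the on/off pattern $\mathbf 1[x>\theta]$. For $\theta$ uniform in the unit interval, this pattern has mean $x$. Its start-up probabilities are $(x_t-x_{t-1})^+$, the smallest possible.

**Lemma 1.** *If a random 1-Lipschitz function $f$ satisfies $0\le f\le K$ and $\Pr(f_i>0)\le w_i$ for all $i$, then $\mathbb Ef\in\Lambda(w)$.*

*Proof.* The quantiles $f_i^\theta=\min\{v\ge0:\Pr(f_i>v)\le\theta\}$ form an element of $\Lambda_\theta$, and their integral over $\theta$ is $\mathbb Ef$. □

For vectors with $f_0=f_m=0$, write $\Delta_ef=f_e-f_{e-1}$. Every linear functional on such vectors has the form
$$\langle\sigma,f\rangle=\sum_{e=1}^m\sigma_e\Delta_ef=\sum_{i=1}^{m-1}f_i(\sigma_i-\sigma_{i+1}).$$
Let $\operatorname{val}_X(\sigma)$ be its maximum over a polytope $X$. With $\sigma^\lambda=\mathbf 1[\sigma>\lambda]$, we have $\langle\sigma,f\rangle=\int\langle\sigma^\lambda,f\rangle\,d\lambda$.

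We say that $X$ has the *threshold property* if $\int\operatorname{val}_X(\sigma^\lambda)\,d\lambda\le\operatorname{val}_X(\sigma)$ for all $\sigma$. This is the familiar property of submodular base polytopes (Lovász, 1983). Scaling and Minkowski sums preserve it. Membership in such an $X$ can be tested with binary $\sigma$.

**Lemma 2.** *Let $X$ be given by $f_0=f_m=0$, $0\le f_i\le K_i$ and $-L_e^-\le\Delta_ef\le L_e^+$, with nonnegative data. Then*
$$\operatorname{val}_X(\sigma)=\min_c\ \sum_e\big(L_e^+(\sigma_e-c_e)^++L_e^-(c_e-\sigma_e)^+\big)+\sum_iK_i(c_i-c_{i+1})^+.\tag{3}$$
*The set $X$ has the threshold property, and a binary $\sigma$ has a binary minimizer $c$.*

*Proof.* Equation (3) is linear programming duality. The objective at $(\sigma,c)$ is the integral over $\lambda$ of the objective at $(\sigma^\lambda,c^\lambda)$. This gives the other two claims. □

The next proposition is our main tool for upper bounds. It resembles the K-divisibility theorem of interpolation theory (Brudnyi and Krugljak, 1991), although we do not use that theorem.

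**Proposition 1.** *If $0\le q_i\le Kw_i$ and $q_i-q_j\le w_i|\tau_i-\tau_j|$ for all $i,j$, then $q\in\gamma^*\Lambda(w)$.*

*Proof.* See Appendix A. □

*Proof of Theorem 1, part 2.* For $a=1$, inequalities (1a) and (2a) give the hypotheses of Proposition 1 with $w=x$, and every layer is a schedule. Hence $\Gamma(\mathcal P)\le\gamma^*$.

For $a\le1$, attach to each period $t$ the points $t$ and $t\pm(1-a)$, all of weight $x_t$. The production of a schedule extends to a 1-Lipschitz function on the line that vanishes within distance $1-a$ of each off period. To obtain it, interpolate linearly, extend by constants, and take the minimum with $(\operatorname{dist}(\cdot,\text{off periods})-1+a)^+$. For all points $\pi,\pi'$, this extension satisfies
$$q_\pi\le Kw_\pi,\qquad q_\pi-q_{\pi'}\le w_\pi|\pi-\pi'|.$$

Give a step from $\pi$ to $\pi'$ the cost $w_\pi|\pi-\pi'|$. A walk may end at any point $\pi$ for an additional cost $Kw_\pi$, or at a period $j$ for an additional cost $q_j$. Summing the displayed inequalities shows that $q_t$ is at most the cost of any walk from $t$. Each such statement is a valid inequality with at most two production variables.

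Now let $(q,x,s)\in\mathcal S_2$, and let $\tilde q_\pi$ be the least cost of a walk from $\pi$. Then $\tilde q$ extends $q$ and satisfies the hypotheses of Proposition 1. Coincident points receive equal values, so we merge them and keep the smallest weight. Each resulting layer vanishes at $t\pm(1-a)$ when period $t$ is off, so it is at most $a$ at $t\pm1$. It is therefore a schedule, and $q\in\gamma^*F(x,s)$. □

### 2.2 The Example

The example is built from a finite rooted tree with the following data.

- Each internal node $v$ has a probability distribution on its children and a time $t_v>0$.
- Each node has a birth time $\theta_v\ge0$. For a non-root node this is the time of its parent. Internal nodes satisfy $t_v\ge\theta_v$.
- Each node has labels $M_v,Y_v$ with $|M_v|\le\theta_v$ and $|Y_v|\le1$. The labels of an internal node are the averages of those of its children.

Let $P_v$ be the probability of reaching $v$. Define
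$$G=\sum_{v\text{ leaf}}P_vM_vY_v,\qquad C=\sum_{v\text{ internal}}P_v(t_v-\theta_v)(1-|Y_v|).$$

**Proposition 2.** *For $0<\gamma<\gamma^*$, there is a tree with rational probabilities, $\theta_{\rm root}=0$ and $G>\gamma C$.*

*Proof.* See Appendix B. □

*Proof of Theorem 1, part 1.* Fix such a tree, of depth $D$, and let $Z$ be a common denominator of its probabilities. Scale the times and the labels $M_v$ so that all times are at most 1. Let $r\ge2$ be a large integer depending only on the tree and $\gamma$. Put $N=rk$, and multiply every $M_v$ by $1-1/r$.

**Construction.** Let $B=r\lceil1+a\rceil$ and $n'=1+B(Z(N+6k))^D$. Then $n'\le(1+a)k^h$ for some $h$ depending only on $\gamma$. Assign the interval $[1,n']$ to the root. Set $q=x=0$ at its ends and in all later periods. An interval $I$ of length $|I|$ assigned to a node $v$ is treated as follows.

If $v$ is a leaf, give $q$ slope $M_v$ on $I$. Set $\sigma=Y_v$ on its transitions and $x=\theta_v$ in its interior.

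If $v$ is internal, proceed in three steps.

1. Divide $I$ into $N+6k$ cells of equal length $L$. The first $3k$ and the last $3k$ cells are the *margins*.
2. Divide each of the $N$ central cells among the children of $v$ in proportion to their probabilities, and recurse. Set $x=t_v$ at each interior period of $I$ that is not interior to a child interval.
3. On the margins, set $\sigma=Y_v$ and give $q$ slope $M_v+(t_v-\theta_v)b'$, where
$$b(\tau)=\min\{(\operatorname{dist}(\tau,\partial I)-kL)^+,\,2kL\}.$$

Finally, let $s_t=(x_t-x_{t-1})^+$. All lengths are multiples of $B$. On an interval of $v$, the average of $\sigma$ is $Y_v$ and the average slope of $q$ is $M_v$. Each central cell has the same averages.

**The point belongs to $\mathcal S_k$.** Fix a set $T$ of at most $k$ periods. We claim that every interval $I$ of a node $v$ carries a $\theta_v$-Lipschitz function $g$, equal to $q$ at the ends of $I$, such that
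$$q-g=\int_{\theta_v}^1f^\theta\,d\theta\quad\text{on }T\cap I.$$
Here each $f^\theta$ is nonnegative and 1-Lipschitz on $I$. It vanishes within distance 1 of every period of $I$ with $x\le\theta$.

For a leaf, take $g=q$. For an internal node, the child intervals supply $f^\theta$ for $\theta\ge t_v$, extended by zero. Mark exactly $k$ central cells that together contain all central periods of $T$. Define $\hat q$ to be the children's functions $g$ on marked cells, the linear interpolation of $q$ across each unmarked cell, and $q$ on the margins.

Let $\varepsilon$ be zero on the margins. Give it slope $\hat q'/t_v$ on marked cells and slope $-kM_v/((N-k)t_v)$ on unmarked cells. These increments sum to zero. Also, $\varepsilon$ is 1-Lipschitz and $|\varepsilon|\le2kL$. Set
$$f^\theta=b+\varepsilon\quad(\theta_v\le\theta<t_v),\qquad g=\hat q-(t_v-\theta_v)(b+\varepsilon).$$
These $f^\theta$ have the required properties, because $b=2kL$ on the central cells.

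The slope of $g$ is $M_v$ on the margins and $\hat q'\theta_v/t_v$ on marked cells. On unmarked cells its absolute value is at most $|M_v|N/(N-k)\le\theta_v$. This proves the claim.

At the root, $g=0$. Since $K\ge n'$, each $f^\theta$ with pattern $\mathbf 1[x>\theta]$ is a schedule, even for $a=0$. Hence $(q,x,s)\in\mathcal S_k$ for every $a$.

**The point belongs to both one-sided hulls.** For $a=0$, the inequalities $q\ge0$ and $q_t-q_j\le(t-j)(x_t-s_t)$, $j<t$, are valid. So they hold at our point.

Let $f_t^\theta=t-j$, where $j\le t$ is the largest minimizer of $q_j+\theta(t-j)$. This is the right derivative of the minimum in $\theta$. Since $q_1=0$, we get $\int_0^1f_t^\theta\,d\theta=q_t$. Moreover, $f_t^\theta\in\{0,f_{t-1}^\theta+1\}$, and $f_t^\theta=0$ for $\theta\ge\min\{x_{t-1},x_t\}$. Thus each layer lies in $\mathcal U$. Reversing time handles $\mathcal D$.

**The gap.** Let $q'=\mathbb Ef\in F(x,s)$, where $f$ is the production of a random schedule. The part $\min\{f,a\}$ contributes at most $a\sum_e|\sigma_e-\sigma_{e+1}|\le2(n'-1)/r$ to $\langle\sigma,q'\rangle$. The part $(f-a)^+$ is 1-Lipschitz on the whole horizon, so its mean lies in $\Lambda(x)$ by Lemma 1.

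The runs of $\mathbf 1[x>\theta]$ are the interiors of the intervals of internal nodes with $\theta_v\le\theta<t_v$. A 1-Lipschitz function that vanishes at the ends of such an interval contributes at most
$$\min_{c=\pm1}\sum_{e\text{ in }I}|\sigma_e-c|=|I|(1-|Y_v|).$$
The intervals of $v$ have total length $(n'-1)P_v(r/(r+6))^{\operatorname{depth}(v)}$. Therefore
$$\langle\sigma,q'\rangle\le(n'-1)(C+2/r).$$

The margins occupy a fraction at most $6D/r$ of $[1,n']$, and the slopes of $q$ there are at most 1 in absolute value. Hence $\langle\sigma,q\rangle=(n'-1)(G+O(D/r))$. Since $G>\gamma C$, a large $r$ gives $q\notin\gamma F(x,s)$. □

## 3 Large Start-Up Limits

### 3.1 The Example

In this example, each of $2k$ jumps in production needs a start-up at a high level. The output of these start-ups cannot be shed quickly. An inequality with $k$ production variables detects only $k$ of the jumps.

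*Proof of Theorem 2, part 1.* Let $L=\lfloor\sqrt{a/k}\rfloor$ and $\mu=L/a$. We may assume $L\ge3$. Number the periods from 0, and for $t\in[0,2kL]$ put
$$x_t=\tfrac12\big(1+\mu\lceil t/L\rceil\big),\qquad q_t=\tfrac12\big(kL+L\lceil t/L\rceil-t\big).$$
Keep both constant afterward, and let $s_t=x_t-x_{t-1}$. Note that $x_t\le1$ and $(k+1)L\le kL^2\le a\le K$.

For $i\in[0,2k-1]$, cycle $i$ is $[iL+1,(i+1)L]$. An old cohort of probability $1/2$ is always on. Cohort $i$, of probability $\mu/2$, starts in period $iL+1$ and stays on.

Given at most $k$ periods, mark the cycles that contain them. Let the old cohort begin at level $kL$, fall by 1 in each period of a marked cycle, and stay constant otherwise. Let cohort $i$ hold level $a$ if its cycle is marked and level 0 otherwise. The mean production equals $q$ on marked cycles, in period 0, and from period $2kL$ on. So the point lies in $\mathcal S_k$.

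For $\mathcal U$, keep the old cohort at $kL$. Give cohort $i$ the level $(L-j)/\mu$ in period $iL+j$, $j\in[1,L]$, and 0 afterward. For $\mathcal D$, give the old cohort the level $2q_t$ and all other cohorts the level 0. Hence the point lies in $\mathcal S_k^+$.

Suppose that $q/\gamma=\mathbb Ef\in F(x,s)$. Since $s$ is minimal and $x$ is nondecreasing, no schedule in the mixture shuts down. Let $E_i$ be the contribution to $\mathbb Ef_{iL+1}$ of the schedules that start in that period. The jump of $q$ there gives
$$(L-1)/2\le\gamma(E_i+1).$$
These schedules still contribute at least $E_i-\mu kL\ge E_i-1$ in period $2kL$. Thus
$$kL/2\ge\gamma\sum_i(E_i-1)\ge2k\big((L-1)/2-2\gamma\big).$$
It follows that $\gamma\ge(L-2)/8\ge(\sqrt{a/k}-3)/8$. □

### 3.2 Reduction to Windows

Let $a\ge1$ and $(q,x,s)\in\mathcal P$. Fix an integer $m$ with $1\le m\le a$. Define
$$W_i=\{t\in[1,n]:|t-im|<m\},\qquad\chi_i(t)=(1-|t-im|/m)^+.$$
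We keep only the nonempty windows. The functions $\chi_i$ sum to 1.

A *plan* on a window $W$ consists of a random on/off pattern on $W$ and a production profile $f$. The pattern has mean $x$ and start-up probabilities at most $s$. The profile vanishes in off periods, satisfies $0\le f\le2m$, and is 1-Lipschitz within each run. Let $A=A(W)$ be the polytope of all means $\mathbb Ef$.

Patterns on consecutive stretches can be joined. At each junction we couple the two statuses by the joint law determined by $x_{t-1},x_t,s_t$, which exists by (1a).

We also use
$$H=\{g\in\mathbb R^W:0\le g\le x,\ -z_t\le g_t-g_{t-1}\le s_t\}.$$

**Lemma 3.** *The set $H$ consists of the means of the plans whose profile is constant and at most 1 on each run. In particular, $2mH\subseteq A$.*

*Proof.* Such means clearly lie in $H$. Conversely, given $g\in H$, use the states off, low and high, with probabilities $1-x_t$, $x_t-g_t$ and $g_t$. At each transition, keep as much probability as possible in low and in high. Send any surplus to off, and fill any deficit from off. The start-up probability is
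$$\max\{0,\Delta_tg,\Delta_tx-\Delta_tg,\Delta_tx\}\le s_t\le1-x_{t-1}.$$
Produce 1 in state high and 0 otherwise. □

From each window we subtract the base level
$$\beta_i=\max_{t\in[1,n]}\big(q_t-(a+D_i(t))x_t\big)^+,\qquad D_i(t)=\max_{j\in W_i}|t-j|.$$
This definition and (2a) give
$$0\le q_t-\beta_i\le3ax_t\qquad(t\in W_i).\tag{4}$$

**Lemma 4.** *If $q-\beta_i$, restricted to $W_i$, lies in $\rho A(W_i)$ for every $i$, then $q\in(6\rho+13a/m)F(x,s)$.*

*Proof.* Let $f$ be the profile of a plan on $W_i$. Then $\chi_if/3$ is at most $a$ and is 1-Lipschitz within runs, including runs that continue outside $W_i$. Windows of equal parity are separated by a period, so their plans can be joined. Each parity thus contributes an element of $3\rho F(x,s)$ to $\sum_i\chi_i(q-\beta_i)$.

Let $w_i=\min_{W_i}x$ be attained at $t_i$. Then $\beta_i\le q_{t_i}\le Kw_i$. For $j\ne i$,
$$\beta_i-\beta_j\le(a+D_j(t_i))w_i\le4a|i-j|w_i.$$
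Proposition 1 with $\tau_i=4ai$ gives $\beta=\gamma^*\int f^\theta\,d\theta$. The function $\sum_if_i^\theta\chi_i$ is at most $K$, is $(4a/m)$-Lipschitz, and vanishes where $x\le\theta$. Dividing it by $4a/m$ gives a schedule, because $a\ge1$. So $\sum_i\beta_i\chi_i\in(4\gamma^*a/m)F(x,s)$, and $4\gamma^*<13$. □

### 3.3 Strength of the Inequalities

Pad the window with an off period at each end, so that the notation of Section 2.1 applies. On the new first transition set $(s,z)=(x_t,0)$, and on the new last one set $(s,z)=(0,x_t)$, where $t$ is the adjacent period of $W$. Then Lemma 2 applies to $H$. The next lemma shows that $A$ has the threshold property up to a constant.

**Lemma 5.** *For every $\sigma$, we have $\int\operatorname{val}_A(\sigma^\lambda)\,d\lambda\le6\operatorname{val}_A(\sigma)$.*

*Proof.* Let $A^\downarrow\subseteq A$ come from the profiles that, on each run, are nonincreasing and end at 0. Define $A^\uparrow$ by reversing time. Take $\Lambda(x)$ on the padded window with cap $2m$. We claim that
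$$A\subseteq\Lambda(x)+2mH+2A^\downarrow+2A^\uparrow\subseteq6A.\tag{5}$$
The second inclusion follows from $\Lambda(x)\subseteq A$ and Lemma 3.

For the first, put $f_t^0=\min\{f_t,t-i+1,j+1-t\}$ on each run $[i,j]$. Lemma 1 gives $\mathbb Ef^0\in\Lambda(x)$. On the run, $f-f^0$ is 2-Lipschitz and is the maximum of a nonincreasing and a nondecreasing function. It is therefore the sum of its minimum, a nonincreasing function ending at 0, and a nondecreasing function starting at 0. This proves (5).

It now suffices to show that the four summands have the threshold property. Lemma 2 covers the first two, and the last two are symmetric.

For $A^\downarrow$, give a run $[i,j]$ the label $\sigma_i$. Its best profile has value $\sum_{t=i+1}^j(\sigma_i-\sigma_t)^+$. Let $N_t(\lambda)$ be the probability of being on in period $t$ with a label above $\lambda$. The value of the pattern for $\sigma^\lambda$ is $\sum_{t:\sigma_t\le\lambda}N_t(\lambda)$. Its value for $\sigma$ is the integral of this over $\lambda$. Every pattern satisfies
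$$N_t(\lambda)\le\min\{x_t,\ N_{t-1}(\lambda)+s_t\sigma_t^\lambda\}.$$

One pattern attains equality for all $t$ and $\lambda$. In period $t$, it pools the running probability $x_{t-1}$ with probability $s_t$ of new runs labeled $\sigma_t$. It keeps the probability $x_t$ with the highest labels. This pattern is optimal for every $\sigma^\lambda$ at once, which proves the threshold property. □

**Proposition 3.** *Let $\kappa\ge1$ be an integer and $b\ge0$. Suppose that, on every set of at most $4\kappa+1$ periods, $f\in\mathbb R^W$ agrees with some element of $bH+A$. Then $f\in bH+6(1+4m/\kappa)A$.*

*Proof.* By Lemmas 2 and 5, it suffices to show for binary $\sigma$ that
$$\langle\sigma,f\rangle\le b\operatorname{val}_H(\sigma)+(1+4m/\kappa)\operatorname{val}_A(\sigma).\tag{6}$$
Call period $t$ a *peak* if $(\sigma_t,\sigma_{t+1})=(1,0)$. Producing 1 at operating peaks and 0 elsewhere shows that $\sum_{\text{peaks}}x_t\le\operatorname{val}_A(\sigma)$.

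Among the binary minimizers of (3) for $H$, let $c$ agree with $\sigma$ in the most positions. At each peak $t$, they agree at transition $t$ or $t+1$. Otherwise $(c_t,c_{t+1})=(0,1)$, and resetting $c_{t+1}=0$ would not increase the objective.

Group the peaks, in order, into batches of $\kappa$. In each complete batch, choose a peak with least $x_t$. Cut the window at an adjacent transition where $c$ and $\sigma$ agree. The chosen peaks satisfy $\sum x_t\le\operatorname{val}_A(\sigma)/\kappa$.

For each resulting stretch $J$ of periods, restrict $\sigma$ and $c$ to the transitions incident to $J$. Extend them by constants on both sides to get $\sigma^J$ and $c^J$. Then $\langle\sigma,\cdot\rangle=\sum_J\langle\sigma^J,\cdot\rangle$.

Each stretch has at most $2\kappa$ peaks, and the nonzero coefficients $\sigma_t-\sigma_{t+1}$ alternate in sign. So each summand involves at most $4\kappa+1$ periods. The hypothesis gives
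$$\langle\sigma,f\rangle\le b\sum_J\operatorname{val}_H(\sigma^J)+\sum_J\operatorname{val}_A(\sigma^J).$$
Since $c=\sigma$ at the cuts, substituting $c^J$ in (3) shows that the first sum is at most $\operatorname{val}_H(\sigma)$.

For the second sum, restrict an optimal plan for each $\sigma^J$ to $J$, and join the patterns. If a run crosses cuts, shift the profiles of its segments by constants so that they match at the cuts and have overall minimum 0. The result is a plan, because $W$ has fewer than $2m$ periods.

Each shift is at most $2m$ in absolute value. The coefficients on a segment sum to $0$ or $\pm1$, so a shift costs at most $2m$. There are at most two shifted segments per crossing. The cut at a chosen peak $t$ is crossed with probability at most $x_t$. Hence
$$\sum_J\operatorname{val}_A(\sigma^J)\le\operatorname{val}_A(\sigma)+4m\operatorname{val}_A(\sigma)/\kappa,$$
which proves (6). □

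*Proof of Theorem 2, part 2.* We verify the hypothesis of Lemma 4 in two cases.

**Case 1: $(q,x,s)\in\mathcal P$.** Take $m=\lfloor\sqrt a\rfloor$, so that (2b) applies to every pair of periods in a window. On $W_i$, put
$$g_t=\min_{j\in W_i}\{q_j+a\,d(j,t)\}-\beta_i.$$
Then $-az_t\le\Delta_tg\le as_t$, so (4) gives $g\in3aH$. By (2b), we have $0\le q-\beta_i-g\le2mx$. This remainder lies in $2mA$, since any profile between 0 and 1 is allowed.

Thus $\rho=3a/(2m)+2m\le5\sqrt a$, and Lemma 4 gives $\Gamma(\mathcal P)\le56\sqrt a$. This also proves the bound for $\mathcal S_k$ when $2\le k\le6$.

**Case 2: $(q,x,s)\in\mathcal S_k$ with $k\ge7$.** Let $\kappa=\lfloor(k-3)/4\rfloor$, and let $T\subseteq W_i$ have at most $4\kappa+1$ periods. Add to $T$ the period $t_i$ from Lemma 4 and a period attaining the maximum in $\beta_i$. Some random schedule with mean $(x,s)$ has production $f$ with $\mathbb Ef=q$ on this enlarged set.

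Put $\mu=\mathbb E\min_{W_i}f$. Applying (2a) to each schedule gives $\beta_i\le\mu$. Also, $\mu\le q_{t_i}\le\beta_i+3aw_i$. So the constant function $\mu-\beta_i$ lies in $3aH$.

Subtract from $f$ its minimum on each run within $W_i$. What remains has its mean in $A$. The minima of the runs that fill $W_i$ contribute exactly $\mu$. Every other run has a start-up or a shut-down in $W_i$, so its minimum is at most $a$. By Lemma 3, these minima contribute an element of $aH$.

Hence $q-\beta_i$ agrees on $T$ with an element of $4aH+A$. Proposition 3 and Lemma 3 give
$$\rho=2a/m+6(1+4m/\kappa).$$
Choose $m=\lfloor\min\{a,\sqrt{a\kappa}\}\rfloor$. Lemma 4 now bounds the gap by $O(1+\sqrt{a/k})$. □

## 4 Conclusion

We have determined the order of the worst-case gap of inequalities with $k$ production variables, and its exact value when $\bar u\le\ell+\delta$. For large start-up limits, a bounded gap needs $k$ of order $(\bar u-\ell)/\delta$, and that order suffices. For large capacities, any fixed improvement on $3.0638\ldots$ needs $k$ to grow as a power of the horizon.

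The examples that approach this constant use long horizons and many ramping steps. They do not predict cost gaps on typical day-ahead instances. We have not determined the exact gap for $\bar u>\ell+\delta$, the gap of the original one-sided inequalities for $\bar u<\ell+\delta$, or the effect of minimum up and down times.

## A Proof of the Layer Decomposition

Both appendices follow the special-function method for sharp martingale inequalities (Burkholder, 1984). Here we prove Proposition 1. Write $\gamma=\gamma^*$, and note that $\gamma\omega=(1+\sin\omega)/\cos\omega$.

**Reductions.** Add a point with $q=w=0$ at distance $K$ beyond each end. Lower each $w_i$ to the least value allowed by the hypotheses, which only shrinks $\Lambda(w)$. By the threshold property, it suffices to show for $\sigma\in\{-1,1\}^m$ that
$$\langle\sigma,q\rangle\le\gamma\int_0^\infty\operatorname{val}_{\Lambda_\theta}(\sigma)\,d\theta.\tag{7}$$

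Edge $e$ joins points $e-1$ and $e$ and has length $L_e$. Call point $i$ *active* at $\theta$ if $w_i>\theta$. Put $V_\theta(c)=K\sum_{i\text{ active}}(c_i-c_{i+1})^+$. Lemma 2 gives
$$\operatorname{val}_{\Lambda_\theta}(\sigma)=\min_{c\in\{-1,1\}^m}\ \sum_eL_e(1-\sigma_ec_e)+V_\theta(c).\tag{8}$$

We use a capped form of the Lipschitz envelope of McShane (1934):
$$Q_\theta(i)=\min\big\{K\theta,\ \min_j(q_j+\theta|\tau_i-\tau_j|)\big\}.$$
It is $\theta$-Lipschitz, and $Q_\theta(i)=q_i$ exactly when $i$ is inactive. Its right derivative in $\theta$ lies between 0 and $K$ and vanishes at inactive points.

**The potential.** For $|\varphi|\le\omega$, let
$$\Phi(\varphi,y)=\gamma(1-y\sin\varphi)-\frac{\cos\varphi}{\omega},\qquad Y(\varphi,\nu)=\frac{\nu+\sin\varphi}{\gamma\omega\cos\varphi}.$$
We have $|Y|\le1$ for $|\nu|\le1$, with $Y(\omega,1)=1$ and $Y(-\omega,-1)=-1$. Define
$$B(\theta)=\min_{|\varphi_e|\le\omega}\ \frac{\langle\varphi,Q_\theta\rangle}{\omega}+\theta\Big(\sum_eL_e\Phi(\varphi_e,\sigma_e)+\gamma V_\theta(\sin\varphi)\Big).$$
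Clearly $B(0)=0$.

The function $\Phi(\varphi,1)-1+\varphi/\omega$ vanishes at $\omega$ and has derivative $\gamma\cos\varphi\,(Y(\varphi,1)-1)\le0$. By symmetry, $\Phi(\varphi,\sigma_e)\ge|\sigma_e-\varphi/\omega|$. At $\theta=\max w$ we have $Q_\theta=q$, and so $B(\theta)\ge\langle\sigma,q\rangle$.

Between consecutive weights $B$ is Lipschitz, and at a weight it can only jump down. Holding a minimizer $\varphi$ fixed bounds the derivative of $B$ by the left-hand side of
$$\frac{V_\theta(\varphi)}{\omega}+\sum_eL_e\Phi(\varphi_e,\sigma_e)+\gamma V_\theta(\sin\varphi)\le\gamma\operatorname{val}_{\Lambda_\theta}(\sigma).\tag{9}$$
Thus (7) follows once we prove (9) for a minimizer at each $\theta>0$.

**Optimality conditions.** Let $\nu_e=\Delta_eQ_\theta/(\theta L_e)$ and $Y_e=Y(\varphi_e,\nu_e)$. By first-order optimality, $\xi=\sin\varphi$ minimizes
$$\sum_eL_e(Y_e-\sigma_e)\xi_e+V_\theta(\xi)$$
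over the box $|\xi_e|\le\sin\omega$.

Extend each function $Y_e\xi_e$ beyond this range with slope $-1$ on the left and slope $1$ on the right. The objective stays convex, and clipping to the box does not increase it. So $\sin\varphi$ is an unconstrained minimizer. A zero subgradient gives numbers $y_e$ and $r_i$ with
$$\Delta_er=L_e(\sigma_e-y_e),\qquad0\le r_i\le K,$$
and with the following properties.

- $r_i=0$ if $i$ is inactive or $\varphi_i<\varphi_{i+1}$.
- $r_i=K$ if $i$ is active and $\varphi_i>\varphi_{i+1}$.
- $y_e=Y_e$ if $|\varphi_e|<\omega$.
- $Y_e\le y_e\le1$ if $\varphi_e=\omega$, and $-1\le y_e\le Y_e$ if $\varphi_e=-\omega$.

We have $V_\theta(c)\ge\langle c,r\rangle$ for all $c$, with equality for $c=\varphi$ and $c=\sin\varphi$. By (8), it follows that $\operatorname{val}_{\Lambda_\theta}(\sigma)\ge\sum_eL_e(1-|y_e|)$. The last two terms on the left of (9) sum to $\sum_eL_e\Phi(\varphi_e,y_e)$. So it remains to show that
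$$\sum_e\varphi_e\Delta_er\le\sum_eL_eS_e,\qquad S_e=\omega\big(\gamma(1-|y_e|)-\Phi(\varphi_e,y_e)\big).\tag{10}$$

Each $y_e$ equals $Y(\varphi_e,\nu)$ for some $|\nu|\le1$. If $y_e\ge0$, substitution gives
$$S_e=(1-\nu)\frac{1-\sin\varphi_e}{\cos\varphi_e}.\tag{11}$$
Reflecting the line negates $\sigma,\varphi,\nu,y$ and preserves $r$ and $S$. Hence $S_e\ge0$ in all cases.

**Blocks.** A *block* is a maximal sequence of consecutive edges with a common value $\varphi$ and active interior points. At the ends of a block, $r$ is 0 or $K$. We prove (10) for each block. By reflection and $S\ge0$, we need only consider a block with $\varphi>0$ on which $r$ rises from 0 to $K$. We must show that $\sum L_eS_e\ge K\varphi$.

First we show that $\nu_e\ge0$ on this block. Its right end $i$ is active. Let $i^-<i<i^+$ be the nearest inactive points. Any point $j$ that attains $Q_\theta$ in its definition is inactive. Between $i^-$ and $i^+$, the function $Q_\theta$ is therefore the minimum of three lines, with slopes $\theta$, $0$ and $-\theta$.

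Suppose that an edge of the block has $\nu_e<0$. Then all edges from $i$ to $i^+$ have $\nu_e=-1$, and their total length is at most $K$. On some block among them, $r$ falls from $K$ to 0. That block begins with a strict decrease of $\varphi$, so its value $\varphi'$ is below $\omega$. Thus $y_e\le Y(\varphi',-1)<0$ on it, and
$$-K=\sum L_e(\sigma_e-y_e)>-\sum L_e\ge-K,$$
a contradiction. So $\nu_e\ge0$ and $y_e>0$ on our block.

*Case 1: $\varphi=\omega$.* Here $S_e=\omega(1-y_e)$. Hence $\sum L_eS_e\ge\omega\sum L_e(\sigma_e-y_e)=K\omega$.

*Case 2: $0<\varphi<\omega$.* Put $X=\sum L_e(1-\nu_e)$. Since $0\le Q_\theta\le K\theta$, we have $\sum L_e\nu_e\le K$. As $Y$ is affine in $\nu$,
$$K\le\sum L_e(1-Y_e)\le K(1-Y(\varphi,1))+X(1-Y(\varphi,0)).$$
This gives $X(\gamma\omega-\tan\varphi)\ge K(1+\sin\varphi)/\cos\varphi$. By (11),
$$\sum L_eS_e\ge\frac{K}{\gamma\omega-\tan\varphi}.$$
The function $\varphi(\gamma\omega-\tan\varphi)$ is concave for $0\le\varphi\le\omega$. At $\omega$ it has value 1 and derivative 0. It is therefore at most 1, and $\sum L_eS_e\ge K\varphi$. □

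## B Proof of Existence of the Trees

We prove Proposition 2. Suppose that $\gamma>0$ and that $G\le\gamma C$ for every tree with $\theta_{\rm root}=0$, allowing real probabilities. We show that $\gamma\ge\gamma^*$.

Let $\psi(y)$ be the supremum of $G-\gamma C$ over the trees whose root has $(\theta,M,Y)=(1,1,y)$. Negating all labels preserves $G$ and $C$. Scaling the times and the labels $M$ by a common factor scales both. The function $\psi$ has three properties.

- $\psi(y)\ge y$, by the one-node tree.
- $\psi(y)\le\gamma$, by joining a tree and its negative, with equal probabilities, under a root with $\theta=0$ and $t=1$.
- $\psi$ is concave, by joining two trees under a root with $\theta=t=1$.

For $|\varphi|<\omega$, put
$$y=y(\varphi)=\frac{1+\sin\varphi}{\gamma^*\omega\cos\varphi},\qquad\bar y=y(-\varphi).$$
Both lie strictly between 0 and 1, and $y\to1$ as $\varphi\to\omega$.

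For small $\eta>0$, give the root $(1,1,y)$ the time $t=1+2\eta$ and two children. With probability $\eta/t$, the labels are $(-t,-\bar y)$. With probability $(1+\eta)/t$, they are $(t,y_\eta)$, where $y_\eta=y+\eta(y+\bar y)/(1+\eta)$. The averages are $(1,y)$, so
$$\psi(y)\ge(1+\eta)\psi(y_\eta)+\eta\psi(\bar y)-2\gamma\eta(1-y).$$

Let $g(\varphi)=\psi(y(\varphi))$, which is bounded and locally Lipschitz. We have $dy/d\varphi=y/\cos\varphi$ and $y+\bar y=2y/(1+\sin\varphi)$. Letting $\eta\to0$ gives, almost everywhere,
$$\frac{g(\varphi)+g(-\varphi)}2+\frac{\cos\varphi}{1+\sin\varphi}\,g'(\varphi)\le\gamma(1-y).\tag{12}$$

Put $J(\varphi)=1+\varphi\sec\varphi$ and $\mu(\varphi)=J(\varphi)(\sec\varphi+\tan\varphi)$. Then $J(-\omega)=0$, $J(\omega)=2$ and $\mu\ge0$. The even part of $\mu$ is $J'$. The even part of $\gamma^*\omega\,\mu y$ is the derivative of $\varphi\sec^2\varphi+\tan\varphi-\varphi$. Consequently,
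$$\int_{-\omega}^{\omega}\mu\,d\varphi=2,\qquad\int_{-\omega}^{\omega}\mu y\,d\varphi=2\sin\omega.$$

Multiply (12) by $\mu$, integrate from $-\varphi_0$ to $\varphi_0$, and let $\varphi_0\to\omega$. The left-hand side is $\int(Jg)'$, which tends to $2g(\omega^-)\ge2$. The right-hand side tends to $2\gamma(1-\sin\omega)$. Hence $\gamma\ge\gamma^*$.

So for $\gamma<\gamma^*$, some tree with $\theta_{\rm root}=0$ has $G>\gamma C$. Approximate its probabilities by rationals, and recompute the internal labels as averages. Subtract the new $M_{\rm root}$ from every $M_v$. Then multiply these labels by a factor close to 1 to restore $|M_v|\le\theta_v$. This is possible because all non-root birth times are positive. By continuity, the strict inequality $G>\gamma C$ is preserved. □
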